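# Metropolized independent sampling for two targets with common random numbers

Claude

*Autonomous unpublished manuscript*

Suppose that two Metropolized independent samplers with different targets are fed the same trial draws and the same uniform variables. We ask how often, in equilibrium, they hold different draws. This probability is determined within a factor of two by one-step acceptance probabilities, and exactly when one importance ratio is a power of the other. If the targets are at total variation distance $\delta$, it is at most $2\delta\log(e/\delta)$ for every trial distribution that dominates both, even when neither chain has a spectral gap. The constant 2 is sharp as $\delta\to0$. As $\delta\to1$, the worst-case probability of agreement has exact order $(1-\delta)^2$. Rejection sampling and importance resampling have no such logarithm. For the Metropolis chains there are examples in which no stationary coupling removes it.

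*Keywords:* Common random numbers, correlated sampling, coupling, importance ratio, multilevel Monte Carlo

## 1. Introduction

Liu (1996) found the eigenvalues of the independence sampler of Hastings (1970) on a finite space. He explained the convergence rate $1-1/w^*$, where $w^*$ is the largest importance ratio, by running two copies of the chain on the same random numbers. Much is now known about this rate and this coupling. The rate is exact on general spaces (Wang, 2022), geometric convergence fails when $w^*=\infty$ (Mengersen and Tweedie, 1996), and the coupling is maximal at all times (Deligiannidis *et al.*, 2024).

In these studies the two copies differ in their starting points. Here they differ in their *targets*, as happens when one compares two priors or two discretizations of a likelihood. The chains then meet and separate repeatedly. Does closeness of the targets alone keep them together most of the time?

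The closest earlier work is that of Madrigal-Cianci *et al.* (2023), who use this coupling for multilevel Monte Carlo. They bound the probability of disagreement under assumptions that include a uniform bound on the importance ratios. Johndrow and Mattingly (2017) couple a general chain to a perturbation of it under a Doeblin condition, and Nicholls *et al.* (2012) study the time until two coupled Metropolis chains separate. See Rudolf *et al.* (2024) for a survey. The usual argument divides a one-step probability of separating by a one-step probability of meeting. The latter can be as small as $1/w^*$, so the bound typically deteriorates exponentially with the dimension, and it says nothing when $w^*=\infty$. We show that no condition on $w^*$ is needed.

Let $p$ be a trial distribution on a standard Borel space. Let the targets $\pi$ and $\pi'$ have densities $w$ and $w'$ with respect to $p$; these are the importance ratios. Put
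$$\delta=\|\pi-\pi'\|=\tfrac12\int|w-w'|\,dp .$$
Let the pairs $(Y_n,U_n)$ be independent, with $Y_n\sim p$ independent of $U_n\sim$ Uniform$(0,1)$. Each of the following schemes can be run once with $w$ and once with $w'$ on these inputs.

*Metropolized independent sampling.* Set $X_n=Y_n$ if $U_nw(X_{n-1})<w(Y_n)$, and $X_n=X_{n-1}$ otherwise.

*Rejection sampling.* Given a constant $c$ bounding both ratios, return the first $Y_n$ with $cU_n<w(Y_n)$.

*Importance resampling.* Among $Y_1,\ldots,Y_N$, return the one that maximizes $w(Y_n)/(-\log U_n)$. This selects $Y_n$ with probability proportional to $w(Y_n)$.

Let $D$ be the equilibrium probability that the two Metropolis chains $X_n$ and $X'_n$ hold draws with different indices. Then $\Pr(X_n\ne X'_n)\le D$ in equilibrium, with equality if $p$ has no atoms. Let $D^*(\delta)$ be the supremum of $D$ over all $(p,\pi,\pi')$ with $\|\pi-\pi'\|=\delta$.

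**Theorem 1.1** *For $0<\delta<1$,*
$$\delta\log\frac e\delta\;\le\;D^*(\delta)\;\le\;\min\left\{2\delta\log\frac e\delta,\;1-\frac{(1-\delta)^2}{1536}\right\}.$$
*Moreover $D^*(\delta)\sim2\delta\log(1/\delta)$ as $\delta\to0$, and $1-D^*(\delta)$ has exact order $(1-\delta)^2$ as $\delta\to1$.*

Section 2 solves the chain pathwise and proves all of this except the bound involving 1536, which is the subject of Section 3. Section 4 compares the three schemes and considers other couplings. Section 5 discusses what remains open.

## 2. Coupling analysis for two targets

Write $W=w(Y)$ with $Y\sim p$, and define
$$a(y,z)=\min\left\{1,\frac{w(z)}{w(y)}\right\},\qquad \alpha(y)=\int a(y,z)\,p(dz),\qquad \lambda(y)=1-\alpha(y),$$
where $0/0=0$ and $s/0=\infty$ for $s>0$. On a finite space the rejection probabilities $\lambda(y)$ give the eigenvalues in Liu (1996). With $m(v)=\mathrm E\min(W,v)$, we have
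$$\int a(x,y)\,\pi(dx)=m\{w(y)\}=w(y)\alpha(y).\tag{1}$$
Primes denote the same objects for $\pi'$. We also put $w_-=\min(w,w')$ and $w_+=\max(w,w')$, and define $W_\pm$ and $m_\pm$ accordingly. Finally,
$$\gamma(y)=\int\max\{a(y,z),a'(y,z)\}\,p(dz)$$
is the probability that at least one chain accepts when both are at $y$. If $w_-(y)>0$, then
$$\gamma(y)\le \mathrm E\min\left\{1,\frac{W_+}{w_-(y)}\right\}=\frac{m_+\{w_-(y)\}}{w_-(y)}.\tag{2}$$

### 2.1. *Solution for the stationary chain*

Let the inputs be indexed by all the integers, and call $r_n=w(Y_n)/U_n$ the *priority* of the $n$th draw. A draw is accepted exactly when its priority exceeds the current importance ratio. Call $k\le n$ a *$\pi$-survivor at time $n$* if
$$r_j\le w(Y_k)\quad\text{for all }k<j\le n .$$
Thus a chain placed at $Y_k$ at time $k$ would have rejected everything since. The definition does not ask whether $Y_k$ was in fact accepted.

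**Lemma 2.1** *Almost surely there are finitely many $\pi$-survivors at each time $n$. Let $\sigma_n$ be the oldest. Then $X_n=Y_{\sigma_n}$ is a stationary Metropolis chain with law $\pi$, and $\sigma_n$ is its last acceptance time. For $t=0,1,\ldots$,*
$$\Pr(X_0\in dy,\ \sigma_0=-t)=\pi(dy)\,\alpha(y)\lambda(y)^t .\tag{3}$$
*A chain started anywhere and driven by the same inputs eventually coincides with $X_n$, almost surely.*

*Proof* Since $\alpha(y)\ge m(1)/\max\{1,w(y)\}$, the expected number of survivors, $\sum_t\int\lambda^t\,dp=\int\alpha^{-1}dp$, is finite. There is at least one, namely $n$. The oldest has the largest importance ratio among them, because $w(Y_k)\ge r_j\ge w(Y_j)$ whenever $k$ is a survivor and $k<j\le n$.

If $r_n\le w(X_{n-1})$, the oldest survivor remains one, so $\sigma_n=\sigma_{n-1}$. Otherwise all the earlier survivors are eliminated, so $\sigma_n=n$. This is the Metropolis rule, and the process is stationary by construction.

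Now start two copies at $x$ and $\tilde x$, with $w(x)\ge w(\tilde x)$. Until the first priority exceeding $w(x)$, both have ratio at most $w(x)$. At that time, which is geometric with parameter $\alpha(x)>0$, both accept. This is Liu's coupling argument. It proves the last assertion and shows that $\pi$ is the only invariant law.

Finally, the event in (3) says that $Y_{-t}\in dy$ is accepted and the next $t$ draws are rejected. By (1) the first part has probability $\pi(dy)\alpha(y)$. □

For bounded ratios, a construction from the past is given by Corcoran and Tweedie (2002). Shin *et al.* (2026) show that the draw of largest priority in a finite batch has the same law as the last state of the chain started from $p$. That identity is distributional, whereas we need the state itself.

### 2.2. *The probability of disagreement*

We can now define $D=\Pr(\sigma_0\ne\sigma'_0)$. By Lemma 2.1 it is also the limiting probability of holding different draws from any pair of starting points.

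**Theorem 2.1** *Let*
$$b=1-\int\frac{\alpha}{\gamma}\,d\pi,\qquad b'=1-\int\frac{\alpha'}{\gamma}\,d\pi' .$$
*Then $\max(b,b')\le D\le b+b'$.*

*Proof* Let $A$ be the event that $\sigma_0$ is a $\pi'$-survivor at time 0, and $A'$ the event that $\sigma'_0$ is a $\pi$-survivor at time 0. On $A$ we have $\sigma'_0\le\sigma_0$, and on $A'$ the reverse. Hence
$$\{\sigma_0=\sigma_0'\}=A\cap A'.$$
The event $A\cap\{\sigma_0=-t,\ X_0\in dy\}$ says that the first chain accepts $y$ at time $-t$, and that each of the next $t$ draws would be rejected from $y$ under both targets. Its probability is $\pi(dy)\alpha(y)\{1-\gamma(y)\}^t$. Summing and integrating gives $\Pr(A)=1-b$, and likewise $\Pr(A')=1-b'$. □

**Corollary 2.1** *If $a'\le a$ everywhere, in particular if $w'\propto w^\kappa$ with $\kappa\ge1$, then*
$$D=1-\int\frac{1-\lambda'(y)}{1-\lambda(y)}\,\pi'(dy).$$

*Proof* Here $\gamma=\alpha$, so $b=0$ and $D=b'$. □

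We shall also use an exact expression. Let $\beta(y)$ be the probability that both stationary chains accept a draw equal to $y$. Decomposing according to the last acceptance time gives
$$1-D=\sum_{t\ge0}\int\beta\,(1-\gamma)^t\,dp=\int\frac{\beta}{\gamma}\,dp .\tag{4}$$

### 2.3. *Bounds in terms of the distance between the targets*

**Theorem 2.2** *Let $\delta>0$, $w^*=\sup w\le\infty$, and $h^2=\int(\sqrt w-\sqrt{w'})^2dp$. Then*
$$\text{(a) } D\le2\delta\log(e/\delta),\qquad\text{(b) } D\le2\delta(2+\log w^*),\qquad\text{(c) } D\le6h .$$

The Hellinger distance $h$, like $\delta$, does not depend on $p$.

*Proof* We use the standard fact that if $F$ is the distribution function of a measure $\mu$ of total mass $s$ on the line, and $\phi\ge0$ is non-increasing, then
$$\int\phi(F)\,d\mu\le\int_0^s\phi(t)\,dt.\tag{5}$$
By (1), (2), the monotonicity of $m$ and $m'$, and the identity $m+m'=m_-+m_+$,
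$$2-b-b'=\int\frac{m(w)+m'(w')}{\gamma}\,dp\ \ge\int_{w_->0}w_-\left\{1+\frac{m_-(w_-)}{m_+(w_-)}\right\}dp .$$
Since $\mathrm EW_-=1-\delta$, Theorem 2.1 gives
$$D\le2\delta+J,\qquad J=\int_{w_->0}w_-\left\{1-\frac{m_-(w_-)}{m_+(w_-)}\right\}dp .$$
Note that $m_-(v)\ge F(v)=\mathrm E(W_-;W_-\le v)$, and that $F$ is the distribution function of $w_-$ under the measure $w_-\,dp$.

(a) We have $m_+-m_-\le\mathrm E(W_+-W_-)=2\delta$. Hence $1-m_-/m_+\le2\delta/(F+2\delta)$, and by (5)
$$J\le\int_0^{1-\delta}\frac{2\delta\,dt}{t+2\delta}=2\delta\log\frac{1+\delta}{2\delta}\le2\delta\log\frac1\delta .$$

(b) We also have $1-m_-/m_+\le2\delta/m$. The function $v/m(v)$ is non-decreasing, so (1) gives $J\le2\delta\int_{w>0}\alpha^{-1}dp$. When $w(y)>0$,
$$\alpha(y)\ge\max[\Pr\{W\ge w(y)\},\,1/w^*].$$
Applying (5) to the law of $-W$ bounds the last integral by $\int_0^1dt/\max(t,1/w^*)=1+\log w^*$.

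(c) The square roots of $\min(W_+,v)$ and $\min(W_-,v)$ differ by at most $|\sqrt W-\sqrt{W'}|$. The triangle inequality in $L^2(p)$ therefore gives $\sqrt{m_+}-\sqrt{m_-}\le h$. Thus
$$1-m_-/m_+\le2\left(1-\sqrt{m_-/m_+}\right)\le2h/\sqrt F,$$
and $J\le4h$ by (5). Finally $\delta\le h$ by the Cauchy–Schwarz inequality. □

**Example 2.1** Let $\pi=N(0,I_d)$ and $\pi'=N(\theta,I_d)$. Then $h^2=2(1-e^{-|\theta|^2/8})\le|\theta|^2/4$. Hence $D\le3|\theta|$ in every dimension and for every positive trial density. For comparison, $p=N(0,2I_d)$ has $w^*=2^{d/2}$, and $p=N(0,I_d/2)$ has $w^*=\infty$.

**Example 2.2** Let $\pi$ be uniform on $(0,1)$, let $\pi'$ be uniform on $(\delta,1+\delta)$, and let $p$ have density $Le^{-Lx}$ on $(0,\infty)$. For $\delta<y<1$ we have $w(y)=w'(y)=e^{Ly}/L$. The quantities $w\alpha$, $w\alpha'$ and $w\gamma$ at $y$ are the integrals of $\min\{1,e^{-L(z-y)}\}\,dz$ over $(0,1)$, $(\delta,1+\delta)$ and $(0,1+\delta)$ respectively. As $L\to\infty$, therefore,
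$$w\alpha\to y,\qquad w\alpha'\to y-\delta,\qquad w\gamma\to y .\tag{6}$$
For $1<y<1+\delta$ we have $\alpha'/\gamma\le e^{-L\delta}/(1-e^{-L})\to0$. By bounded convergence,
$$D\ge b'\longrightarrow1-\int_\delta^1\left(1-\frac\delta y\right)dy=\delta\log\frac e\delta .$$
This is the lower bound in Theorem 1.1. Since $\log\delta\le\delta-1$, it implies $1-D^*(\delta)\le(1-\delta)^2$.

**Example 2.3** To obtain the constant 2, we give each target its own region of small importance ratios. Let $C=(0,1-\delta)$. Let $\pi$ be uniform on $(-\delta,0)\cup C$, let $\pi'$ be uniform on $(-2\delta,-\delta)\cup C$, and let $p$ have density proportional to $e^{-x/\delta}$ on $(-2\delta,1-\delta)$. For $y\in C$ we have $w=w'$, and the same calculation gives
$$w\alpha=w\alpha'=y+\delta+\epsilon(y),\qquad w\gamma=y+2\delta+\epsilon(y),\qquad0\le\epsilon(y)\le\delta .$$
When the chains agree, their state lies in $C$, and they make the same decision on a draw $y\in C$. By (1), $\beta\ge w\alpha-D$ on $C$, so $\beta/(w\alpha)\ge1-D/y$.

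Suppose that both chains accept $y\in C$ at time $-t$, and that exactly one of them moves in the next $t$ steps. Then they disagree at time 0. These events are disjoint, so
$$D\ge2\sum_{t\ge0}\int_C\beta\,\{\lambda^t-(1-\gamma)^t\}\,dp=2\int_C\frac{\beta}{w\alpha}\left(1-\frac\alpha\gamma\right)dy .$$
Put $\ell=\log(1/\delta)$ and keep only $y\ge\delta\ell^2$. There $D/y\le2(1+\ell)/\ell^2$ by Theorem 2.2(a). As $\delta\to0$,
$$D\ge\{2-o(1)\}\int_{\delta\ell^2}^{1-\delta}\frac{\delta\,dy}{y+3\delta}=\{2-o(1)\}\,\delta\log\frac1\delta .$$
Together with Theorem 2.2(a), this proves $D^*(\delta)\sim2\delta\log(1/\delta)$.

## 3. Targets with little overlap

The bounds of Theorem 2.2 exceed 1 when the targets are far apart. We now show that no trial distribution can make agreement arbitrarily rare as long as the targets overlap.

**Theorem 3.1** *For every $(p,\pi,\pi')$, we have $1-D\ge(1-\delta)^2/1536$.*

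Multiplying $w$ or $w'$ by a constant does not change the chains, and (2) and (4) remain valid. In this section we allow such rescaling, subject to $\mathrm EW\cdot\mathrm EW'=1$, and define $w_\pm$ from the rescaled ratios.

By (4), we need both chains to be ready to accept at the same time. For $v>0$, put
$$H(v)=\Pr\{w(X_0)\le v,\ w'(X'_0)\le v\},$$
$$S_\pm(v)=\mathrm E(W_\pm;\,W_+\le v),\qquad R(v)=\mathrm E(W_-;\,W_->v).$$

**Lemma 3.1** *If $S_-(v)>0$, then*
$$H(v)\ge\tfrac14\,S_-(v)S_+(v)\exp\{-2R(v)/S_-(v)\}.$$

The proof uses the fact that the points discarded by a stationary chain are independent of its present state. This is an analogue of the output theorem of Burke (1956). It rests on viewing the accept–reject step as a measure-preserving map, as in Neal (2012).

*Proof* Fix $v$, drop it from the notation, and let $Q=\{w_+\le v\}$.

*Two auxiliary chains.* Give each draw a mark, 1 or 2. In $Q$ the mark is chosen by an independent fair coin. Outside $Q$ it is 1 if $w\ge w'$ and 2 otherwise. Regard the mark as part of the draw, and put
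$$w_1=w\,1\{\text{mark }1\},\qquad w_2=w'\,1\{\text{mark }2\}.$$
Let $X^1,X^2$ be the stationary chains of Lemma 2.1 for these ratios, driven by the same inputs, and let $\pi_1,\pi_2$ be their targets. The priority of a pair $(y,u)$ with mark $i$ will mean $w_i(y)/u$.

Define the *discard* at time $n$ as follows. If chain $i$ accepts, it is the pair
$$\bigl(X^i_{n-1},\ U_n\,w_i(X^i_{n-1})/w_i(Y_n)\bigr).$$
If neither accepts, it is $(Y_n,U_n)$. In either case the discard has the same mark and the same priority as the input at that time.

The map $(x,y,u)\mapsto(y,x,u\,w_i(x)/w_i(y))$ is an involution of the set $\{0<uw_i(x)<w_i(y),\ u<1\}$, and it preserves $w_i(x)p(dx)p(dy)\,du$. Hence the map taking (states, input) to (new states, discard) preserves $\pi_1\otimes\pi_2\otimes p\otimes\text{Uniform}(0,1)$.

In particular $\pi_1\otimes\pi_2$ is invariant, and by the last assertion of Lemma 2.1 it is the law of $(X^1_n,X^2_n)$. Iterating the map shows that the discards at times $n\le0$ are independent with the law of the inputs, and are independent of $(X_0^1,X_0^2)$.

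*Two independent events.* Let $B=\{w_1(X^1_0)\le v,\ w_2(X^2_0)\le v\}$. Put $s=\mathrm E(W;Q)$ and $s'=\mathrm E(W';Q)$. Both lie in $[S_-,S_+]$ and $s+s'=S_-+S_+$, so
$$\Pr(B)\ge\frac{s}{2\,\mathrm EW}\cdot\frac{s'}{2\,\mathrm EW'}\ge\tfrac14S_-S_+ .$$

Call a point $y$ *large* if $w_-(y)>v$. Let $G$ be the event that every large point $y$ discarded by time 0 is followed, by time 0, by a discard that lies in $Q$, has the other mark, and has priority exceeding $w_-(y)$. This event depends only on the discards, so it is independent of $B$.

To bound $\Pr(G)$, attach the discards, most recent first, to the points of an independent unit-rate Poisson process on $(0,\infty)$, and call these points their ages. The discards in $Q$ and the large discards then form independent Poisson processes.

For a large marked point $y$, let $\tau(y)$ be the smallest age of a discard in $Q$ with the other mark and priority exceeding $w_-(y)$. It is exponential with rate $s/\{2w_-(y)\}$ or $s'/\{2w_-(y)\}$, so $\mathrm E\tau(y)\le2w_-(y)/S_-$. The event $G$ says that no large discard $y$ has age less than $\tau(y)$. Conditioning on the discards in $Q$ and using Jensen's inequality,
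$$\Pr(G)=\mathrm E\exp\left\{-\int_{w_->v}\tau(y)\,p(dy)\right\}\ge\exp(-2R/S_-).$$

*Return to the original chains.* It remains to show that $B\cap G$ implies $w(X_0)\le v$ and $w'(X_0')\le v$. Take $k\le0$ with $w(Y_k)>v$. We show that $k$ is not a $\pi$-survivor at time 0.

Suppose that $Y_k$ has mark 1. On $B$, every $\pi_1$-survivor has ratio at most $v$. So some $j\in(k,0]$ satisfies $w(Y_j)/U_j\ge w_1(Y_j)/U_j>w(Y_k)$.

Suppose that $Y_k$ has mark 2. Since $Y_k\notin Q$, we have $w'(Y_k)>w(Y_k)=w_-(Y_k)>v$, so $Y_k$ is large. On $B$ it is not held by $X^2$ at time 0, so it was discarded at some time in $[k,0]$. On $G$, a discard at some later time $j\le0$ has mark 1 and priority exceeding $w(Y_k)$. The input at time $j$ has the same mark and priority, so $w(Y_j)/U_j>w(Y_k)$.

Thus $w(X_0)\le v$ by Lemma 2.1. The same argument with the marks interchanged gives $w'(X'_0)\le v$. □

*Proof of Theorem 3.1* Assume $\delta<1$, and start from the normalized ratios. The function $c\mapsto\mathrm E\min(cW,W'/c)$ is continuous, is at most $\min(c,1/c)$, and equals $1-\delta$ at $c=1$. It therefore has a maximum $I\ge1-\delta$. Replace $(w,w')$ by $(cw,w'/c)$ at a maximizing $c$, so that $\mathrm EW_-=I$.

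Let $f=\mathrm E(W_-;W\ge4W')$. By maximality,
$$I\ge\mathrm E\min(W/2,2W')\ge2f+(I-f)/2,$$
so $f\le I/3$. The same holds with the targets interchanged, and therefore
$$\mathrm E(W_-;W_+>4W_-)\le2I/3.$$

Choose $v_0>0$ with $\mathrm E(W_-;W_->v_0)\le I/12\le\mathrm E(W_-;W_-\ge v_0)$. For $v\ge4v_0$ we have $R(v)\le I/12$ and
$$S_-(v)\ge\mathrm E(W_-;\,W_-\le v_0,\ W_+\le4W_-)\ge I/4 .$$
Since $e^{-2/3}>1/2$, Lemma 3.1 gives $H(v)\ge IS_+(v)/32$ for all such $v$.

Now take $y$ with $x=w_-(y)\ge v_0$. Both chains accept $y$ if their ratios are below $x/U$, and $x/U$ has density $x/v^2$ on $(x,\infty)$. As $S_+$ is non-decreasing,
$$\beta(y)\ge x\int_x^\infty\frac{H(v)}{v^2}\,dv\ge\frac{Ix}{32}\int_{4x}^\infty\frac{S_+(v)}{v^2}\,dv\ge\frac{Ix}{128}\int_x^\infty\frac{S_+(v)}{v^2}\,dv .$$
The last integral equals $\mathrm E\min(1,W_+/x)$, which is at least $\gamma(y)$ by (2). By (4),
$$1-D\ge\frac I{128}\,\mathrm E(W_-;W_-\ge v_0)\ge\frac{I^2}{1536}.\qquad\square$$

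This completes the proof of Theorem 1.1.

## 4. Comparing with rejection sampling and importance sampling

For the other two schemes the answer is known from the literature on correlated sampling (Broder, 1997; Kleinberg and Tardos, 2002; Angel and Spinka, 2019). We recall the calculations.

In rejection sampling, the first draw accepted for at least one target is accepted for both with probability $\mathrm EW_-/\mathrm EW_+=(1-\delta)/(1+\delta)$. The two runs therefore return different draws with probability $2\delta/(1+\delta)$.

In importance resampling, let $q$ and $q'$ be the normalized weight vectors, and let $\delta_N$ be their total variation distance. If $q_iq_i'>0$, both runs select the $i$th draw with probability
$$\Bigl\{\sum_j\max(q_j/q_i,\ q'_j/q'_i)\Bigr\}^{-1}\ge\frac{\min(q_i,q'_i)}{1+\delta_N}.$$
Since $\delta_N\to\delta$ almost surely, the probability of disagreement is asymptotically at most $2\delta/(1+\delta)$. In the worst case this value cannot be improved by any scheme in which each run knows only its own target (Bavarian *et al.*, 2020).

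The worst-case behaviour is thus as follows.

| Scheme | Disagreement as $\delta\to0$ | Agreement as $\delta\to1$ |
|---|---|---|
| Rejection sampling | $2\delta$ | $(1-\delta)/2$ |
| Importance resampling, $N\to\infty$ | $2\delta$ | $(1-\delta)/2$ |
| Metropolized independent sampling | $2\delta\log(1/\delta)$ | order $(1-\delta)^2$ |

One might blame the logarithm on a poor choice of coupling. The next result shows that it persists even if the coupling knows both targets and may look into the future.

**Theorem 4.1** *Suppose that $p$ has no atoms. Let $(X_n,X_n')$ be any jointly stationary process whose components are Metropolized independent sampling chains with trial distribution $p$ and targets $\pi$ and $\pi'$. Then*
$$\Pr(X_0=X_0')\le\sum_{t\ge0}\int\min\{w\alpha\lambda^t,\ w'\alpha'(\lambda')^t\}\,dp .\tag{7}$$
*In Example 2.2, for fixed $\delta\in(0,1)$ and $\varepsilon>0$ and all sufficiently large $L$, every such process satisfies*
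$$\Pr(X_0\ne X'_0)\ge\delta+e^{-1}\delta\log(1/\delta)-\varepsilon .$$

*Proof* Since $p$ has no atoms, every acceptance changes the state, and neither chain returns to a state it has left. Let $T_n$ and $T'_n$ be the times elapsed since the last moves. For a measurable set $A$ and $t\ge0$, consider the events
$$E_j=\{X_j=X'_j\in A,\ \min(T_j,T'_j)=t,\ T_j=t+j\},\qquad j\ge0 .$$
Each is contained in $\{X_0\in A,\ T_0=t\}$. They are almost surely disjoint: if $E_i$ and $E_j$ both occurred with $i<j$, both chains would be constant on $[i,j]$, and $\min(T,T')$ would have increased.

Stationarity and (3) now give
$$\Pr\{X_0=X'_0\in A,\ \min(T_0,T_0')=t\}=\sum_j\Pr(E_j)\le\int_Aw\alpha\lambda^t\,dp .$$
The same bound holds with primes. The measure on the left therefore has density at most the minimum of the two integrands. Summing over $t$ proves (7).

In Example 2.2 only $y\in(\delta,1)$ contributes to (7), and there $w\,dp=w'\,dp=dy$. For any integer $k\ge0$,
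$$\sum_t\min\{\alpha\lambda^t,\alpha'(\lambda')^t\}\le1-(\lambda')^k+\lambda^k .$$
Take $k=\lceil1/\alpha(y)\rceil$. By (6), $\alpha\to0$ and $\alpha'/\alpha\to1-\delta/y$ as $L\to\infty$. The right side then tends to
$$1-e^{-1+\delta/y}+e^{-1}\le1-\frac{\delta}{ey}.$$
Integrating over $(\delta,1)$ and using bounded convergence completes the proof. □

The example shows where the logarithm comes from. At the $y$th quantile of the importance ratio, the chain leaves mainly for states of smaller ratio, which have target mass $y$. Deleting mass $\delta$ from the bottom changes the rate of leaving by the fraction $\delta/y$, and $\int_\delta^1(\delta/y)\,dy=\delta\log(1/\delta)$.

## 5. Discussion

The largest importance ratio determines how quickly Metropolized independent sampling forgets its starting point. It has little bearing on how the equilibrium path responds to a change of target. It enters at most logarithmically, and it can be eliminated altogether at the price of a factor $\log(1/\delta)$, or by using the Hellinger distance.

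For $0\le g\le1$, Theorem 2.2 bounds $\mathrm E\{g(X_0)-g(X_0')\}^2$, the second moment of a summand in a multilevel or finite-difference estimate, uniformly in the trial distribution. These are equilibrium statements. The burn-in time and the autocorrelations of such an estimate still depend on $p$.

Three things are left undetermined. We do not know $D^*(\delta)$ exactly for a fixed $\delta$. The constant $1/1536$ has not been optimized, and Example 2.2 shows only that it cannot exceed $1/2$. Finally, for the best stationary coupling, the worst-case coefficient of $\delta\log(1/\delta)$ has only been located between $1/e$ and 2.

## References

Angel, O. and Spinka, Y. (2019) Pairwise optimal coupling of multiple random variables. arXiv:1903.00632.

Bavarian, M., Ghazi, B., Haramaty, E., Kamath, P., Rivest, R. L. and Sudan, M. (2020) Optimality of correlated sampling strategies. *Theory of Computing*, **16**, article 12.

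Broder, A. Z. (1997) On the resemblance and containment of documents. In *Compression and Complexity of Sequences*, pp. 21–9, IEEE.

Burke, P. J. (1956) The output of a queuing system. *Operations Research*, **4**, 699–704.

Corcoran, J. N. and Tweedie, R. L. (2002) Perfect sampling from independent Metropolis–Hastings chains. *Journal of Statistical Planning and Inference*, **104**, 297–314.

Deligiannidis, G., Jacob, P. E., Khribch, E. M. and Wang, G. (2024) On importance sampling and independent Metropolis–Hastings with an unbounded weight function. arXiv:2411.09514, revised 2026.

Hastings, W. K. (1970) Monte Carlo sampling methods using Markov chains and their applications. *Biometrika*, **57**, 97–109.

Johndrow, J. E. and Mattingly, J. C. (2017) Coupling and decoupling to bound an approximating Markov chain. arXiv:1706.02040.

Kleinberg, J. and Tardos, É. (2002) Approximation algorithms for classification problems with pairwise relationships: metric labeling and Markov random fields. *Journal of the ACM*, **49**, 616–39.

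Liu, J. S. (1996) Metropolized independent sampling with comparisons to rejection sampling and importance sampling. *Statistics and Computing*, **6**, 113–19.

Madrigal-Cianci, J. P., Nobile, F. and Tempone, R. (2023) Analysis of a class of multilevel Markov chain Monte Carlo algorithms based on independent Metropolis–Hastings. *SIAM/ASA Journal on Uncertainty Quantification*, **11**, 91–138.

Mengersen, K. L. and Tweedie, R. L. (1996) Rates of convergence of the Hastings and Metropolis algorithms. *Annals of Statistics*, **24**, 101–21.

Neal, R. M. (2012) How to view an MCMC simulation as a permutation, with applications to parallel simulation and improved importance sampling. arXiv:1205.0070.

Nicholls, G. K., Fox, C. and Watt, A. M. (2012) Coupled MCMC with a randomized acceptance probability. arXiv:1205.6857.

Rudolf, D., Smith, A. and Quiroz, M. (2024) Perturbations of Markov chains. arXiv:2404.10251.

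Shin, S., Pang, J. and Jun, K.-S. (2026) Uniform race: parameter-free approximate rejection sampling. arXiv:2609.34639.

Wang, G. (2022) Exact convergence analysis of the independent Metropolis–Hastings algorithms. *Bernoulli*, **28**, 2012–33.
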